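# A Short Proof of Fast Convergence to Wardrop Equilibria by Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Räcke, and Vöcking introduced the *exploration-replication policy*, under which selfish agents concurrently sample paths and move to faster ones. Their main theorem says that in symmetric games the policy approximates the optimal potential within a factor of $1+\epsilon$ after polynomially many rounds.

We give an elementary, self-contained proof consisting of three short lemmas and a counting argument. The idea is to price every edge at its *peak load* over a phase of consecutive rounds. If the potential stalls far from its optimum, a path that is shortest for these prices stays cheaper than average throughout the phase, and replication would give it more flow than exists.

The proof treats the unmodified policy, improves the bound, and does not require the exploration rate to shrink with $\epsilon$. One further inequality extends it to asymmetric games, a case posed as an open problem in the original paper.

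**Keywords:** Selfish routing, replicator dynamics, potential function, convergence time

## 1. INTRODUCTION

A Wardrop equilibrium is a convincing prediction of network traffic only if the users can find it in reasonable time. Two things stand in their way. Users who react to the same information simultaneously may overshoot, and the few good paths may be hidden among exponentially many bad ones.

Fischer, Räcke, and Vöcking [4] overcame both obstacles with a policy in which agents mostly imitate each other and occasionally try a uniformly random path. Its convergence time is polynomial in the *relative slope* of the latency functions and only polylogarithmic in their absolute slope and in the number of edges. The policy takes a few lines to state, but its analysis passes through two notions of approximate equilibrium and a classification of the paths by latency. In this paper we show that these steps can be dropped. We begin with the definitions.

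### 1.1 The Model

#### 1.1.1 Wardrop's traffic model

Each edge $e$ of a finite set $E$ has a differentiable, non-decreasing latency function $\ell_e:[0,1]\to\mathbb R_{\ge0}$. Commodity $i\in[k]$ has a rate $r_i>0$, where $\sum_i r_i=1$, and a family $\mathcal P_i$ of non-empty subsets of $E$, called *paths*. We write $\mathcal P$ for the disjoint union of these families and $L$ for the largest size of a path. The game is *symmetric* if $k=1$.

A *flow* is a vector $f\in\mathbb R_{\ge0}^{\mathcal P}$ with $\sum_{P\in\mathcal P_i}f_P=r_i$ for all $i$. It induces loads $f_e=\sum_{P\ni e}f_P$ and path latencies $\ell_P=\sum_{e\in P}\ell_e(f_e)$. It is a *Wardrop equilibrium* [10] if every commodity uses only its paths of least latency.

#### 1.1.2 Potential and shifted potential

The equilibria are the minimizers of the convex potential of Beckmann *et al.* [3],
$$\Phi(f)=\sum_{e}\Phi_e(f_e),\qquad \Phi_e(x)=\int_0^x\ell_e(u)\,du .$$
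Fix a minimizer $f^*$, its value $\Phi^*$, and a shift $\alpha\ge0$. We work with the shifted potential, the *cost* of a path, and the average cost,
$$\Psi=\Phi+\alpha,\qquad c_P=\ell_P+\alpha,\qquad \bar c=\sum_P f_P\,c_P .$$
Let $\Psi^*=\Phi^*+\alpha$. The target $\Phi\le(1+\epsilon)\Phi^*+\epsilon\alpha$ of [4] is the same as $\Psi\le(1+\epsilon)\Psi^*$. All time bounds contain the factor
$$\Lambda=\ln\frac{\Phi(f_{\rm init})+\alpha}{\Phi^*+\alpha},$$
where $f_{\rm init}$ is the initial flow, so we assume $\Psi^*>0$. Throughout, $\epsilon,\delta\in(0,1]$, $a_+=\max\{a,0\}$, and $0/0=0$.

#### 1.1.3 Relative slope

The latency functions have *relative slope* $d\ge1$, meaning that $x\,\ell_e'(x)\le d\,\ell_e(x)$ on $[0,1]$. With $G_e(x)=x\,\ell_e(x)-\Phi_e(x)$ we have
$$\bar c=\Psi+\sum_e G_e(f_e). \tag{1}$$

**Fact 1** ([4]). *Every flow satisfies $\Psi\le\bar c\le 2d\,\Psi$.*

*Proof.* We have $G_e(0)=0$ and $G_e'(x)=x\,\ell_e'(x)\in[0,d\,\ell_e(x)]$. Hence $0\le G_e\le d\,\Phi_e$. Now use (1). □

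### 1.2 Summary of our results

The main theorem of [4] is its Theorem 11. For symmetric games and an exploration rate $\beta\le\epsilon^2/(L^3d^2)$, it bounds the time until $\Psi\le(1+\epsilon)\Psi^*$ by
$$\operatorname{poly}(d,1/\epsilon,L)\cdot\ln^4(|E|/\beta)\cdot\Lambda .$$
For $L=1$ and $\beta\le\epsilon/d$, Theorem 10 of [4] makes the polynomial explicit as $\mathcal O(d^{12}/\epsilon^7)$. Our Theorem 6 gives the bound
$$\mathcal O\!\left(\frac{d^6L^2}{\epsilon^4}\cdot\ln^2(|E|/\beta)\cdot\Lambda\right)$$
without any relation between $\beta$ and $\epsilon$, and thus implies both.

The proof tracks one quantity, the expected improvement $W$ that an agent sees when it samples a path.

- In each round, the potential drops by an amount quadratic in $W$, and the load-weighted change of the latencies is at most linear in $W$ (Lemma 2).
- Hence some fixed path beats the average in *every* round of a phase by $\Psi-\Psi^*$, up to an error governed by the sum of $W$ over the phase (Lemma 4).
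- No fixed path can beat the average by much more than $W$ for long, since its sampling probability would exceed $1$ (Lemma 5).

So $W$ cannot remain small while the potential is far from optimal. Sections 2 and 3.2 contain this proof in full.

The remaining results are by-products and are not used in it. The two bicriteria theorems of [4] each follow from Lemma 2 in a few lines (Theorems 3 and 7). The bound on the potential extends to asymmetric games (Theorem 8), which answers the second question in Section 6 of [4].

### 1.3 Related Work

The policy, the statement of Lemma 2(a), and the plan of playing exponential growth on cheap paths against a stalling potential are due to [4]. The analysis there needs a four-case bicriteria theorem, a stability lemma for the average latency, and a lemma converting a second notion of approximate equilibrium into a bound on the potential. It then needs a phase lemma controlling how paths move between latency classes, first for $L=1$ and then in a more involved form for general games. We use none of these four ingredients. Choosing a single path by its peak cost makes it irrelevant how the other paths move.

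Our theorem references and comparisons concern the conference paper [4], which defers several proofs to a full version. We did not have access to the text of the journal version [5]. We know of no later simplification.

Comparing the true decrease of the potential with its linearization goes back to Fischer and Vöcking [6]. Ackermann *et al.* [1] carry out this comparison for atomic games by ordering the agents by migration probability. We use the Cauchy–Schwarz inequality instead. Awerbuch and Khandekar [2] analyze a different stateless protocol for multi-commodity flow, and the dichotomy between a drop in potential and multiplicative growth on cheap paths is also in the spirit of their work. The first step of our Lemma 4 is the standard weak duality inequality for the potential.

Replicator and exponential-weights dynamics for routing have also been analyzed through relative entropy and regret, see, e.g., [7, 8, 9]. Those results concern other update rules and do not give the theorem considered here.

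## 2. THE EXPLORATION-REPLICATION POLICY

In a round of the policy, each agent wakes up with probability $1/32$ and samples a path of its commodity. The sample is uniform with probability $\beta$ and proportional to the current flow otherwise. The agent then switches with probability $1/d$ times its relative saving in cost. For an infinite population this gives the following deterministic update.

**Definition 1** (Exploration-replication policy [4]). *For $P,Q\in\mathcal P_i$ let*
$$\sigma_Q=(1-\beta)\frac{f_Q}{r_i}+\frac{\beta}{|\mathcal P_i|},\qquad x_{PQ}=\frac{(c_P-c_Q)_+}{c_P},\qquad \eta=\frac1{32d}.$$
*One round of the $(\alpha,\beta)$-exploration-replication policy moves $\eta f_P\sigma_Q x_{PQ}$ units of flow from $P$ to $Q$, simultaneously for all such pairs.*

Let $c_{\min}=\alpha+\min_P\sum_{e\in P}\ell_e(0)$. As part of the policy, Equation (1) of [4] requires
$$\beta\,\ell_e'(x)\le c_{\min}/L\qquad\text{for all }e\in E,\ x\in[0,\beta]. \tag{2}$$
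We assume (2) throughout. Like the analysis in [4] (see the proof of its Theorem 6), we also take $\beta\le1/2$. Larger values are treated at the end of Section 3.2.

### 2.1 Convergence

Consider a round that turns $f$ into $f^+$. Draw a path $P$ according to $f$, draw a path $Q$ of the same commodity according to $\sigma$, and put $X=x_{PQ}\in[0,1]$. The load of $e$ changes by
$$\Delta_e=f_e^+-f_e=\eta\,\mathbb E\big[X(\mathbf 1_{e\in Q}-\mathbf 1_{e\in P})\big]. \tag{3}$$
Define
$$W=\mathbb E[Xc_P]=\mathbb E[(c_P-c_Q)_+],\qquad V=\mathbb E[X^2c_P].$$
By (3), the linearized change of the potential is $\sum_e\ell_e(f_e)\Delta_e=-\eta V$. By Cauchy–Schwarz,
$$W^2\le\bar c\,V. \tag{4}$$

**Lemma 2.** *Let $D_e=|\ell_e(f_e^+)-\ell_e(f_e)|$. In every game,*

(a) $\Psi(f)-\Psi(f^+)\ge\eta V/2$, *so $\Psi$ never increases, and*

(b) $\sum_e\max\{f_e,f_e^+\}\,D_e\le W/3$.

*Proof.* Let $y_e=\max\{f_e,\beta\}$ and $\kappa_e=\ell_e(f_e)+c_{\min}/L$, and let $I_e$ indicate the event $e\in P\cup Q$. Then $\mathbb E[I_e]\le 2f_e+\beta\le3y_e$. Thus (3) and Cauchy–Schwarz give
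$$|\Delta_e|\le\eta\,\mathbb E[XI_e]\le3\eta y_e,\qquad \Delta_e^2\le3\eta^2y_e\,\mathbb E[X^2I_e]. \tag{5}$$
In particular, edges with $y_e=0$ do not change and can be ignored. Whenever $X>0$ we have $c_Q<c_P$, and so
$$\sum_e\kappa_eI_e\le c_P+c_Q+2c_{\min}\le4c_P. \tag{6}$$

By the mean value theorem, $D_e=\ell_e'(u)\,|\Delta_e|$ for some $u$ between $f_e$ and $f_e^+$. Using the relative slope if $u>\beta$, and (2) otherwise,
$$(y_e-|\Delta_e|)\,\ell_e'(u)\le\max\{u,\beta\}\,\ell_e'(u)\le d\big(\ell_e(u)+c_{\min}/L\big)\le d(\kappa_e+D_e).$$
Multiplying by $|\Delta_e|$ yields $y_eD_e\le d\kappa_e|\Delta_e|+(d+1)|\Delta_e|D_e$. Since $(d+1)|\Delta_e|\le 6d\eta y_e\le y_e/4$, we obtain
$$y_eD_e\le\tfrac43\,d\,\kappa_e|\Delta_e|. \tag{7}$$

For (a), convexity gives
$$\Psi(f^+)-\Psi(f)\le\sum_e\ell_e(f_e^+)\Delta_e=-\eta V+\sum_eD_e|\Delta_e| .$$
Applying (7), (5), and (6) in turn,
$$\sum_eD_e|\Delta_e|\le\frac{4d}3\sum_e\frac{\kappa_e\Delta_e^2}{y_e}\le4d\eta^2\,\mathbb E\Big[X^2\sum_e\kappa_eI_e\Big]\le16d\eta^2V=\frac{\eta V}2 .$$
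For (b), note that $\max\{f_e,f_e^+\}\le2y_e$. The same three inequalities give
$$\sum_e2y_eD_e\le\frac{8d\eta}3\,\mathbb E\Big[X\sum_e\kappa_eI_e\Big]\le\frac{32d\eta}3\,W=\frac W3 .\qquad\square$$

## 3. SYMMETRIC GAMES

We first recover the bicriteria bound and then prove the main theorem. The two subsections are independent.

### 3.1 Bicriteria Approximation

**Definition 2** ([4]). *A flow in a symmetric game is a $\delta$-$\epsilon$-equilibrium if the paths with $|c_P-\bar c|\ge\delta\bar c$ carry at most $\epsilon$ units of flow.*

**Theorem 3** ([4, Theorem 6]). *In a symmetric game, at most $\mathcal O(d\Lambda/(\epsilon\delta^2))$ rounds start outside a $\delta$-$\epsilon$-equilibrium. This includes the case $\beta=0$.*

*Proof.* Use $\sigma_Q\ge f_Q/2$, symmetrize in $P$ and $Q$, and apply Cauchy–Schwarz to the sum over $Q$:
$$V\ge\frac14\sum_{P,Q}f_Pf_Q\frac{(c_P-c_Q)^2}{c_P+c_Q}\ge\frac14\sum_Pf_P\frac{(c_P-\bar c)^2}{c_P+\bar c}.$$
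If $s=|c_P-\bar c|\ge\delta\bar c$, the last fraction is at least $s^2/(s+2\bar c)\ge\delta^2\bar c/3$. Each round in question therefore has $V\ge\epsilon\delta^2\Psi/12$. By Lemma 2(a) it multiplies $\Psi$ by at most $1-\eta\epsilon\delta^2/24$. □

### 3.2 Approximation of the Potential

An argument $(t)$ refers to the flow at the start of round $t$. A *phase* is a finite set $J$ of consecutive rounds. For a given phase, define the *peak loads*, the *peak costs*, and the accumulated improvement by
$$u_e=\max_{t\in J}f_e(t),\qquad h_P=\alpha+\sum_{e\in P}\ell_e(u_e),\qquad S=\sum_{t\in J}W(t).$$
Different edges may peak in different rounds, but $c_P(t)\le h_P$ for all $t\in J$. The next lemma says that the optimal flow is cheap even at peak costs. It does not need symmetry.

**Lemma 4.** *For every round $t$ of a phase,*
$$\sum_Pf_P^*\,h_P\le\bar c(t)-\big(\Psi(t)-\Psi^*\big)+S/3 .$$

*Proof.* The convex function $\Phi_e$ lies above its tangent at $u_e$, that is, $f_e^*\,\ell_e(u_e)\le\Phi_e(f_e^*)+G_e(u_e)$. Summing over $e$ and using (1),
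$$\sum_Pf_P^*\,h_P\le\Psi^*+\sum_eG_e(u_e)=\Psi^*+\bar c(t)-\Psi(t)+\sum_e\big(G_e(u_e)-G_e(f_e(t))\big).$$
Since $G_e'(x)=x\,\ell_e'(x)$, one round changes $G_e(f_e)$ by at most $\max\{f_e,f_e^+\}D_e$ in absolute value. Both $u_e$ and $f_e(t)$ occur as loads of $e$ during the phase. Hence Lemma 2(b), summed over the phase, bounds the last sum by $S/3$. □

On the other hand, no path remains cheap for long.

**Lemma 5.** *Consider a symmetric game, $\beta>0$, and a phase of*
$$T=\left\lceil\frac4{\eta\delta}\ln\frac{|\mathcal P|}\beta\right\rceil$$
*rounds. For every path $R$, some round $t$ of the phase satisfies*
$$(1-\delta)\,\bar c(t)\le c_R(t)+4W(t).$$

*Proof.* Consider a round in which the inequality fails, so that $c_R<\bar c$. Let $z_P=(1-c_P/\bar c)_+$ and $Z=\sum_P\sigma_Pz_P$. Jensen's inequality gives $W\ge\sum_Q\sigma_Q(\bar c-c_Q)_+=\bar c\,Z$. Therefore $z_R>\delta+4Z$.

For every path $P$ we have
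$$x_{RP}\le z_P\qquad\text{and}\qquad x_{PR}\ge\frac{\min\{c_P,\bar c\}-c_R}{\bar c}=z_R-z_P .$$
Both hold because $(a-b)_+/a$ is non-decreasing in $a$: raise $c_R$ to $\bar c$ for the first, and lower $c_P$ to $\min\{c_P,\bar c\}$ for the second. Since $(1-\beta)f_P\le\sigma_P$ for all $P$, and $\beta\le1/2$,
$$\begin{aligned}\sigma_R^+-\sigma_R&=(1-\beta)\,\eta\Big(\sigma_R\sum_Pf_P\,x_{PR}-f_R\sum_P\sigma_P\,x_{RP}\Big)\\&\ge\eta\,\sigma_R\big((1-\beta)z_R-2Z\big)\ \ge\ \frac{\eta\delta}2\,\sigma_R .\end{aligned}$$
If this happened in all $T$ rounds, $\sigma_R$ would grow by a factor of at least $(1+\eta\delta/2)^T>\exp(\eta\delta T/4)\ge|\mathcal P|/\beta$. This is impossible, because $\beta/|\mathcal P|\le\sigma_R\le1$ at all times. □

**Theorem 6** (Main theorem). *Consider a symmetric game, any initial flow, and $0<\beta\le1/2$ satisfying (2). After*
$$\mathcal O\!\left(\frac{d^6}{\epsilon^4}\,\ln^2\!\Big(\frac{|\mathcal P|}\beta\Big)\,\ln\frac{\Phi(f_{\rm init})+\alpha}{\Phi^*+\alpha}\right)$$
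*rounds of the $(\alpha,\beta)$-exploration-replication policy, and at all later times, $\Phi\le(1+\epsilon)\Phi^*+\epsilon\alpha$.*

*Proof.* Put $\delta=\epsilon/(8d)$ and divide time into phases of the length $T$ given in Lemma 5. Fix a phase and a path $R$ of least peak cost. Throughout the phase, $c_R\le h_R\le\sum_Pf_P^*h_P$. By Lemmas 4 and 5, some round $t$ of the phase satisfies
$$\Psi(t)-\Psi^*\le\delta\,\bar c(t)+5S. \tag{8}$$

Let $A$ and $B$ be the values of $\Psi$ before and after the phase, and call the phase *unsuccessful* if $B>(1+\epsilon)\Psi^*$. In that case, since $\Psi(t)\ge B$, the left side of (8) is at least $\epsilon\Psi(t)/2$. Fact 1 gives $\delta\bar c(t)\le\epsilon\Psi(t)/4$. Hence $S\ge\epsilon B/20$.

By (4), Fact 1, and Lemma 2(a), every round $s$ satisfies
$$W(s)^2\le128d^2\,\Psi(s)\big(\Psi(s)-\Psi(s+1)\big)\le128d^2\big(\Psi(s)^2-\Psi(s+1)^2\big).$$
Summing over the phase and applying Cauchy–Schwarz, we get $S^2\le128d^2T(A^2-B^2)$. An unsuccessful phase therefore has
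$$A^2\ge(1+\gamma)B^2,\qquad\text{where }\gamma=\frac{\epsilon^2}{400\cdot128\,d^2\,T}.$$

As $\Psi\ge\Psi^*$, at most $2\Lambda/\ln(1+\gamma)\le4\Lambda/\gamma$ phases are unsuccessful. We may assume $\Lambda>\ln(1+\epsilon)\ge\gamma$, since otherwise the initial flow already meets the target. The target is thus met within
$$(4\Lambda/\gamma+1)\,T=\mathcal O(d^2T^2\Lambda/\epsilon^2)$$
rounds, and Lemma 2(a) preserves it. Finally, $T=\mathcal O\big(d^2\epsilon^{-1}\ln(|\mathcal P|/\beta)\big)$. □

A symmetric game has $|\mathcal P|\le|E|^L$, so $\ln(|\mathcal P|/\beta)\le L\ln(|E|/\beta)$. This gives the bound of Section 1.2, and with it Theorems 10 and 11 of [4].

*Remark.* The proof uses $\beta\le1/2$ only for the growth estimate in Lemma 5. For $1/2<\beta<1$, let $\rho=1/(2-2\beta)$. The lemma then holds with $\lceil\rho T\rceil$ and $4\rho W$ in place of $T$ and $4W$, and the theorem holds with an extra factor $\rho^4$.

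A margin between $\beta$ and $1$ is necessary. Take $m$ parallel links with constant latencies $1,4,\dots,4$, the first one initially empty, and let $\alpha=0$ and $d=\epsilon=\beta=1$. The first link must collect $2/3$ of the flow but gains at most $1/m$ per round.

## 4. ASYMMETRIC GAMES

Let $\bar c_i=\sum_{P\in\mathcal P_i}f_Pc_P/r_i$ and $W_i=\mathbb E[Xc_P\mid P\in\mathcal P_i]$, so that $\bar c=\sum_ir_i\bar c_i$ and $W=\sum_ir_iW_i$.

**Definition 3** ([4]). *A flow is a $\delta$-$\epsilon$-equilibrium if the paths $P\in\mathcal P_i$ with $|c_P-\bar c_i|\ge\delta\bar c$, taken over all $i$, carry at most $\epsilon$ units of flow.*

**Theorem 7** ([4, Theorem 12]). *In any game, at most $\mathcal O(d\Lambda/(\epsilon^2\delta^2))$ rounds start outside a $\delta$-$\epsilon$-equilibrium. This includes the case $\beta=0$.*

*Proof.* In such a round, Jensen's inequality and $r_i\sigma_Q\ge f_Q/2$ give
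$$W\ge\frac12\sum_i\sum_{Q\in\mathcal P_i}f_Q(\bar c_i-c_Q)_+=\frac14\sum_i\sum_{Q\in\mathcal P_i}f_Q\,|\bar c_i-c_Q|\ge\frac{\epsilon\delta\bar c}4 .$$
By (4), Fact 1, and Lemma 2(a), the round multiplies $\Psi$ by at most $1-\eta\epsilon^2\delta^2/32$. □

For the potential, the only new difficulty is that Lemma 5 may select a different round for each commodity.

**Theorem 8.** *Theorem 6 also holds for asymmetric games.*

*Proof.* Symmetry was used only to obtain (8), so we derive that inequality again. Fix a phase, and let $R_i$ have least peak cost in $\mathcal P_i$. The proof of Lemma 5 uses only the update rule, and not the way costs depend on flows. It therefore applies to the normalized flow $(f_P/r_i)_{P\in\mathcal P_i}$ and yields a round $t_i$ with $(1-\delta)\bar c_i(t_i)\le h_{R_i}+4W_i(t_i)$. Summing with weights $r_i$,
$$(1-\delta)\sum_ir_i\,\bar c_i(t_i)\le\sum_Pf_P^*\,h_P+4S. \tag{9}$$
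In a single round, by Lemma 2(b),
$$\sum_ir_i\,|\bar c_i^{\,+}-\bar c_i|\le\sum_P|f_P^+-f_P|\,c_P+\sum_ef_e^+D_e\le\eta\,\mathbb E[X(c_P+c_Q)]+\frac W3\le\frac W2 ,$$
where the last step uses $Xc_Q\le Xc_P$. Hence $\sum_ir_i\bar c_i(t_i)\ge\bar c(t)-S/2$ for every round $t$ of the phase. Inserting this and Lemma 4 into (9) gives
$$\Psi(t)-\Psi^*\le\delta\,\bar c(t)+\big(4+\tfrac12+\tfrac13\big)S,$$
which implies (8). □

## 5. OPEN PROBLEMS

Our bound grows as $d^6/\epsilon^4$, whereas the lower bound in [4] is $\Omega(d/\sqrt\epsilon)$. What is the true dependence for this policy?

The logarithm of $|\mathcal P|/\beta$ appears squared because the phase length enters both the duration of a phase and its guaranteed progress. Can the product $\ln^2(|\mathcal P|/\beta)\cdot\Lambda$ be replaced by the sum $\ln(|\mathcal P|/\beta)+\Lambda$ for all $\beta\le 1/2$ satisfying (2)?
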